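\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\L{\mathcal L}
\def\OB{\mathrm{OB}}
\def\pen{\mathrm{pen}}
\def\Id{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of an Unknown Fourier Support\\ in Graph Wavelet Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the Laplacian spectrum of a graph with $n$ vertices be divided into $K$ bands. De Loynes, Navarro and Olivier compare a denoising procedure with the wavelet oracle localized on one union of bands, selected by $\chi^2$-tests. We construct an estimator that competes with the localized oracles of all $2^K$ unions simultaneously. Standard aggregation does this with a factor of order $\log n+K$, which we show to be optimal over all graphs. When the noise of each band is evenly spread over the vertices, as on every vertex-transitive graph, we reduce the factor to $\log n+\log^2K$ and prove a matching lower bound. This reduction requires a constant larger than one in front of the bias: with constant exactly one, the optimal factor is $K^{1/3}$ up to powers of $\log n$. On every graph, our risk is at most the earlier bound times a constant depending only on the level of the tests. On cycles it can be smaller by a power of $n$.
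\end{abstract}

\noindent\textit{Keywords:} Graph signal processing; Parseval frames; Oracle inequalities; Metric entropy; Aggregation; Minimax lower bounds

\section{Introduction}

Wavelets built from the Laplacian of a graph \cite{HVG} are a standard tool for denoising signals on irregular domains; see \cite{Shu} for a survey and \cite{LNO2} for data-driven thresholds. Their statistical theory follows the oracle approach of \cite{DJ}. For a Parseval frame on $n$ vertices and Gaussian noise of level $\sigma$, soft thresholding has risk at most $(2\log n+1)(\sigma^2+\OB(f))$, where $\OB(f)$ bounds the risk of an oracle that knows which coefficients of $f$ to keep \cite[Theorem 3]{GBL}.

De Loynes, Navarro and Olivier \cite{LNO} proposed to sharpen this bound by localization in the Fourier domain. They divide the spectrum into $K$ bands, select a union of bands $I$ by $\chi^2$-tests of level $\alpha$, and threshold in the frame projected on $I$, whose elements they call LocLets. Their main theorem is the inequality
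\begin{equation}\label{eq:LNO}
\E\|f-\widehat f\|^2\le \E\|f-f_I\|^2+(2\log n_I+1)\big(\sigma^2+\OB_I(f)\big).
\end{equation}
Here $f_I$ is the projection of $f$ on $I$, $n_I$ is the number of eigenvalues in $I$, and $\OB_I$ is the oracle bound of the projected frame. This inequality concerns only the support returned by the tests, which may be far from the best one. Moreover, that support depends on the noise, and \eqref{eq:LNO} can fail for this reason (Remark~\ref{rem:fail}).

It is natural to ask for \eqref{eq:LNO} with a minimum over all unions of bands on the right. General methods of best basis selection \cite{DJ2}, model selection \cite{BM} and aggregation \cite{Nem} charge the logarithm of the number of competitors. For a union of $k_I$ bands this is about $\sigma^2\log\binom K{k_I}$, which can be of order $\sigma^2K$ and cancel the benefit of localization.

We show that this charge can be avoided. On a vertex-transitive graph, with a fixed number of wavelet scales, one estimator satisfies, for all $f$ and $0<\varepsilon\le1$,
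\[
\E\|f-\widehat f\|^2\le\min_{I\neq\emptyset}\Big\{(1+\varepsilon)\|f-f_I\|^2+\frac C\varepsilon\big[\log(en_I)+\log(eK)\log(ek_I)\big]\big(\sigma^2+\OB_I(f)\big)\Big\}.
\]
Thus the factor $\log n_I$ is attained for the best support as soon as $\log(eK)\log(ek_I)\lesssim\log n_I$. Theorem~\ref{thm:main} gives the result on an arbitrary graph, with a term measuring how unevenly the noise is spread over the vertices. It also treats $\varepsilon=0$, where a factor $k_I^{1/3}$ appears. Theorem~\ref{thm:lower} shows that the product of logarithms, the factor $1/\varepsilon$ and the cube root are necessary, and that the unevenness term cannot be dropped. These results are statistical: our estimator is not computationally efficient.

The main step is a covering bound for signals that are localized on unknown sets in both domains. Such signals are the subject of uncertainty principles \cite{DS}, and their recovery from linear measurements is studied in \cite{OH}. Covering numbers under a constraint on the Fourier coefficients alone are given in \cite{IHKV}. Our proof borrows Maurey's empirical method \cite{Pis,RV}, rejection sampling from shared randomness \cite{HJMR}, one-bit Gaussian measurements \cite{PV} and coordinatewise medians \cite{CCF}. The passage from coverings to risks uses local entropy \cite{Bir}, sample cloning \cite{Nem}, and a variant of the star and midpoint estimators \cite{Aud,LRS,KRV}. That a leading constant one can change the rate was observed for other classes in \cite{RST}.

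Section~\ref{sec:frames} sets up the localized frames. Section~\ref{sec:den} constructs the estimator and states its oracle bounds. Section~\ref{sec:prop} compares them with \eqref{eq:LNO} and gives the lower bounds. Open problems are listed in Section~\ref{sec:conc}, and all proofs are in Section~\ref{sec:proofs}.

\section{Localized frames for graph signals}\label{sec:frames}

Norms are Euclidean and balls are closed. We write $\ell(t)=1+\log\max(t,1)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

\subsection{Bands, LocLets and oracle bounds}

Let $\L$ be the Laplacian of a weighted graph with $n$ vertices. The smallest interval $I_\L$ containing its spectrum is partitioned into intervals $I_1,\dots,I_K$, called \emph{bands}, with spectral projections $P_1,\dots,P_K$ of ranks $n_1,\dots,n_K\ge1$. A \emph{support} is a union $I$ of bands. We write $k_I$ for its number of bands, $P_I$ for its projection, $n_I$ for the rank of $P_I$, and $f_I=P_If$.

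Let $g_0,\dots,g_J\ge0$ be filters with $\sum_jg_j^2=1$ on $I_\L$, such as those of \cite{GBL,LNO}. For a scale $j$ and a vertex $x$, put $\psi_i=g_j(\L)\delta_x$, where $i=(j,x)$. Scales with $g_j(\L)=0$ are discarded. These vectors form a Parseval frame:
\[
h=\sum_i\ip h{\psi_i}\psi_i,\qquad \|h\|^2=\sum_i\ip h{\psi_i}^2,\qquad \Big\|\sum_ia_i\psi_i\Big\|^2\le\sum_ia_i^2 .
\]
The LocLets at $I$ are the vectors $P_I\psi_i$. Their squared norms $v_I(i)=\|P_I\psi_i\|^2$ are additive over bands and satisfy $\sum_iv_I(i)=n_I$. For $t\ge1$, set
\[
\OB^t_I(f)=\sum_i\min\big(\ip{f_I}{\psi_i}^2,\ t\sigma^2v_I(i)\big).
\]
Then $\OB_I=\OB_I^1$ is the oracle bound \cite[Equation (21)]{GBL} for the LocLets at $I$, and $\OB_I^t\le t\,\OB_I$.

\subsection{Distribution of the noise over the vertices}

Under white noise, the coefficient of $P_I\psi_i$ has variance $\sigma^2v_I(i)$. We compare this variance with its average at the same scale. Put
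\[
t_j=\sum_x\|\psi_{j,x}\|^2,\qquad \nu_j(I)=\sum_xv_I(j,x),\qquad \bar v_I(j,x)=\frac{\nu_j(I)}{t_j}\|\psi_{j,x}\|^2 .
\]

\begin{df}
The irregularity of a support $I$ at tolerance $\kappa\ge1$ is
\[
\rho_\kappa(I)=\sum_i\Big[\big(v_I(i)-\kappa\bar v_I(i)\big)_++\big(\bar v_I(i)-\kappa v_I(i)\big)_+\Big].
\]
\end{df}

On a vertex-transitive graph, neither $v_I(j,x)$ nor $\|\psi_{j,x}\|$ depends on $x$, because automorphisms commute with $\L$. Hence $\rho_1(I)=0$ for all $I$. This covers cycles, tori and all weighted Cayley graphs. More generally, if $v_{I_k}$ and $\bar v_{I_k}$ agree within a factor $\kappa$ for each of the $K$ bands, then additivity gives $\rho_\kappa(I)=0$ for all $2^K$ supports.

\section{Denoising with an unknown Fourier support}\label{sec:den}

We observe $\widetilde f=f+\xi$, where $f\in\R^n$ is arbitrary, $\xi\sim\mathcal N(0,\sigma^2\Id)$ and $\sigma$ is known. Our bounds are expressed through
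\[
\Lambda(s,k)=\ell(s)+\ell(K)\ell(k),\qquad \Lambda_I=\Lambda(n_I,k_I),\qquad L_I=2\ell(n_I)-1 .
\]
For nonempty $I$, the number $L_I$ is the factor in \eqref{eq:LNO}.

\subsection{Covering signals localized in both domains}

In the next definition, $w$ is a known approximation of the variances $v_I$. Both the support $I$ and the set $T$ of significant coefficients are unknown.

\begin{df}
Let $w=(w_i)$ be nonnegative, $d\ge1$ and $0<\eta\le1$. A pair $(h,I)$ is $(w,d,\eta)$-admissible if $\|h\|\le1$, $h=h_I$, and, for some set $T$ of indices,
\[
\sum_i(v_I(i)-w_i)_+\le d,\qquad \sum_{i\in T}w_i\le d,\qquad \sum_{i\notin T}\ip h{\psi_i}^2\le\eta^2 .
\]
\end{df}

\begin{prp}\label{prp:cover}
Let $s,k\ge1$ be integers. Consider the signals $h$ for which $(h,I)$ is $(w,d,1/160)$-admissible for some $I$ with $n_I\le s$ and $k_I\le k$. They can be covered by $\exp(Cd\Lambda(s,k))$ balls of radius $1/4$.
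\end{prp}

Both $k_I$ and $|T|$ may be powers of $n$ while $d$ is bounded, so neither set can be enumerated. The proof samples $O(d)$ wavelets, whose band components span a subspace close to $h$. It then samples $O(d\,\ell(k))$ bands within this subspace and removes the sampling error by thresholding.

\subsection{The estimation procedure}

For $z\in\{0,1,2,\dots\}^{J+1}$, define
\[
w^z_{j,x}=\frac{2^{z_j}\|\psi_{j,x}\|^2}{(J+1)t_j}.
\]
A \emph{model} is a tuple $\mu=(z,s,k,d)$ with positive integers $s,k,d$. Let $F_\mu$ be the set of $h\in\R^n$ such that, for some support $I$ with $n_I\le s$ and $k_I\le k$,
\begin{equation}\label{eq:model}
h=h_I,\qquad\sum_i(v_I(i)-w_i^z)_+\le d,\qquad \sum_i\min\Big(\frac{\ip h{\psi_i}^2}{\Lambda(s,k)},w_i^z\Big)\le d .
\end{equation}
Set $D_\mu=d\Lambda(s,k)$ and $\lambda_\mu=\min(1,(D_\mu/k)^{1/3})$. Let $\Delta_\mu$ be the sum of $\log(a(a+1))$ as $a$ runs through the list $s,k,d,z_0+1,\dots,z_J+1$, so that $\sum_\mu e^{-\Delta_\mu}=1$. Fix a maximal subset $N_\mu\subset F_\mu$ with pairwise distances larger than $320\sqrt{D_\mu}$. It is countable, and every point of $F_\mu$ is within $320\sqrt{D_\mu}$ of one of its points.

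\begin{lem}\label{lem:net}
There is an absolute constant $C_1>0$ such that, for all $\mu$ and all $y\in\R^n$,
\[
\sum_{h\in N_\mu}\big(2+\|h-y\|/\sqrt{D_\mu}\big)^{-C_1D_\mu}\le1 .
\]
\end{lem}

Put $\gamma=1/1152$ and $C_2=\sup_{u\ge0}\{C_1\log(2+u)-\gamma u^2\}$. Let $S(a,t)=\mathrm{sign}(a)(|a|-t)_+$ be soft thresholding, and let $\Pi_h$ be the orthogonal projection on the span of $P_1h,\dots,P_Kh$. Algorithm~\ref{algo} builds candidates from one copy of the data and aggregates them with another. Ties are broken by a fixed enumeration. Averaging the output over $Z$ gives a nonrandomized estimator with no larger risk.

\begin{algorithm}[ht]
\caption{Aggregation over localized models}\label{algo}
\KwData{$\widetilde f$ and $\beta\in(0,1]$, in units where $(1+1/\beta)\sigma^2=1$}
\KwResult{an estimator $\widehat f$}
Draw $Z\sim\mathcal N(0,\sigma^2\Id)$ and set $y_1=\widetilde f+\sqrt\beta Z$, $y_2=\widetilde f-Z/\sqrt\beta$\;
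For all $\mu$ and $h\in N_\mu$, take the candidate $h$, with penalty $\log4+\Delta_\mu+C_2D_\mu$\;
For all $\mu$ and $h\in N_\mu$, take the candidate $h^\sharp=h+\lambda_\mu\Pi_h(y_1-h)$, with penalty $\log4+\Delta_\mu+C_1D_\mu\log(2+\|h^\sharp_0\|/\sqrt{D_\mu})$, where $h_0^\sharp=h-y_1$\;
For all supports $I$, take the candidate $\sum_iS\big(\ip{y_1}{P_I\psi_i},\sqrt{\beta(L_I-1)v_I(i)}\big)P_I\psi_i$, with penalty $\log\big(4(k_I+1)(k_I+2)\binom K{k_I}\big)$\;
Take the candidate $y_1$, with penalty $\log 4$\;
Over all candidates, let $h_1$ minimize $Q(h)=\|y_2-h\|^2+48\,\pen(h)$, and let $h_2$ minimize $Q(h)-\|h-h_1\|^2/4$\;
Return $\widehat f=(h_1+h_2)/2$\;
\end{algorithm}

\subsection{Oracle bounds}

Define the complexity of $f$ on the support $I$ by
\[
D_I=\inf_{\kappa\ge1}\kappa^2\Big[\sigma^{-2}\OB_I^{\Lambda_I}(f)+\Lambda_I\big(1+\rho_\kappa(I)\big)+J\ell(\ell(n_I))\Big].
\]

\begin{thm}\label{thm:main}
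On every graph, the estimator of Algorithm~\ref{algo} satisfies, simultaneously for all signals $f$, all supports $I$ and all $0<\varepsilon\le1$,
\begin{align}
\E\|f-\widehat f\|^2&\le(1+\varepsilon)\|f-f_I\|^2+\frac{C\sigma^2}{\beta\varepsilon}D_I,\label{eq:A}\\
\E\|f-\widehat f\|^2&\le\|f-f_I\|^2+\frac{C\sigma^2}{\beta}\Big(\ell(n)D_I+k_I^{1/3}D_I^{2/3}\Big),\label{eq:B}\\
\E\|f-\widehat f\|^2&\le\|f-f_I\|^2+(1+\beta)\OB_I^{L_I}(f)+\frac{C\sigma^2}{\beta}\Big(\ell(k_I)+\log\binom K{k_I}\Big).\label{eq:C}
\end{align}
\end{thm}

The new inequalities are \eqref{eq:A} and \eqref{eq:B}. On a vertex-transitive graph,
\begin{equation}\label{eq:trans}
\sigma^2D_I\le\Lambda_I\big(\sigma^2+\OB_I(f)\big)+\sigma^2J\ell(\ell(n_I)),
\end{equation}
which gives the bound announced in the introduction. For the dyadic filters of \cite{LNO}, $J$ is bounded when the weighted degrees are bounded. Inequality \eqref{eq:C} is the standard aggregation bound. It shows that the same estimator keeps the factor $2\log n_I+1$ on $\OB_I(f)$, up to $1+\beta$. Since the three bounds hold for every $I$, they also hold in expectation for a support chosen by any rule.

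\section{Properties of the oracle bounds}\label{sec:prop}

\subsection{Comparison with support approximation by tests}

The support $\widehat I$ used in \cite{LNO} consists of the bands for which $\|P_k\widetilde f\|^2/\sigma^2$ exceeds the $(1-\alpha)$-quantile of $\chi^2(n_k)$. The right-hand side of \eqref{eq:LNO} is therefore random. We compare with its mean,
\[
R_\alpha(f)=\E\Big[\|f-f_{\widehat I}\|^2+L_{\widehat I}\big(\sigma^2+\OB_{\widehat I}(f)\big)\Big].
\]

\begin{rem}\label{rem:fail}
With the thresholds of \cite{GBL} in dimension $n_{\widehat I}$, the procedure of \cite{LNO} can have risk much larger than $R_\alpha(f)$. Take $f=0$, a simple spectrum, $K=n$ and $\alpha=1/n$. With probability at least $1/e$ exactly one band is selected. The threshold is then zero, and the loss exceeds $\sigma^2$ times the $(1-1/n)$-quantile of $\chi^2(1)$. The risk is thus at least $c\sigma^2\log n$, whereas $R_\alpha(0)\le\sigma^2(1+2\E n_{\widehat I})=3\sigma^2$.
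\end{rem}

For a fixed level, Theorem~\ref{thm:main} recovers \eqref{eq:LNO} up to a constant. It can also be better by a power of $n$, however the tests are tuned. We take $\beta=1$ in both statements.

\begin{prp}\label{prp:never}
For every graph, every partition and all $f$ and $\alpha\in(0,1)$, we have $\E\|f-\widehat f\|^2\le C\alpha^{-2}R_\alpha(f)$.
\end{prp}

\begin{prp}\label{prp:comb}
Fix filters of bounded variation on $[0,4]$. On the cycle with $n=q^2$ vertices, let $f$ equal $\sigma$ on the multiples of $q$ and $0$ elsewhere. Run Algorithm~\ref{algo} with one band for each distinct eigenvalue. For large $q$, with constants depending only on the filters,
\[
\E\|f-\widehat f\|^2\le C\sigma^2n^{1/4}\log n .
\]
In contrast, $\OB_{I_\L}(f)\ge c\sigma^2n^{1/2}$, and $R_\alpha(f)\ge c\sigma^2n^{1/2}$ for every $\alpha$ and every partition into intervals.
\end{prp}

\subsection{Lower bounds}

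In this subsection we fix $\lambda_*>0$ and continuous filters on $[0,\lambda_*]$, and consider graphs with largest eigenvalue $\lambda_*$. Given a graph, a partition and $\varepsilon\ge0$, let $\Gamma_\varepsilon$ be the infimum of the numbers $\Gamma$ for which some estimator $f^*$ satisfies
\begin{equation}\label{eq:Gamma}
\E\|f-f^*\|^2\le(1+\varepsilon)\|f-f_I\|^2+\Gamma\big(\sigma^2+\OB_I(f)\big)\quad\text{for all $f$ and $I$.}
\end{equation}

\begin{thm}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $K\ge4$ and $1\le k\le\min(K,s)$ be integers. There is a vertex-transitive graph, with at most $Ks$ vertices and at most $K$ bands, on which every estimator has risk at least $c\sigma^2(\ell(s)+\ell(K)\ell(k))$ at some signal $f=f_I$ with $n_I\le s$, $k_I\le k$ and $\OB_I(f)\le2\sigma^2$.
\item Let $K\ge16$ be a power of two and $0\le\varepsilon\le1/8$. There is a vertex-transitive graph, with $K$ vertices and $K$ bands, on which $\Gamma_\varepsilon\ge c\min(1/\varepsilon,K^{1/3})$.
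\item Let $p\ge32$ be even. There is a graph, with $2p$ vertices and $p+1$ bands, on which every estimator has risk at least $c\sigma^2p$ at some signal $f=f_I$ with $\OB_I(f)\le2\sigma^2$.
\end{enumerate}
\end{thm}

The first part uses indicators of subspaces of $\mathbb F_2^p$, as in the compressed sensing lower bound of \cite{BLLMR}. The third shows that $\rho_\kappa$ cannot be deleted from $D_I$. Together with Theorem~\ref{thm:main}, these results give the worst-case factor.

\begin{cor}\label{cor}
Let $16\le K\le n$. Consider the supremum of $\Gamma_\varepsilon$ over graphs with at most $n$ vertices and partitions with at most $K$ bands. Up to constants depending only on $J$ and $\varepsilon$, it is
\begin{enumerate}
\item equal to $\log n+K$ over all graphs, for $0\le\varepsilon\le1$;
\item equal to $\log n+\log^2K$ over vertex-transitive graphs, for $0<\varepsilon\le1$;
\item between $K^{1/3}$ and $K^{1/3}\log^3n$ over vertex-transitive graphs, for $\varepsilon=0$.
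\end{enumerate}
\end{cor}

\section{Conclusion and open problems}\label{sec:conc}

The cost of not knowing the Fourier support depends on how the noise of the bands is distributed over the vertices. It is linear in the number of bands in general, and polylogarithmic when this distribution is even and a constant $1+\varepsilon$ is allowed on the bias.

Algorithm~\ref{algo} needs $\sigma$ and the exact spectral projections, and it searches over large nets. We do not know whether \eqref{eq:A} can be attained in polynomial time. The product $\ell(K)\ell(k_I)$ is shown to be necessary when $\OB_I(f)$ is of order $\sigma^2$; a smaller factor may suffice when $\OB_I(f)$ is large. Finally, our lower bounds use dense weighted graphs, and the optimal factors for bounded degree remain open.

\section{Proofs}\label{sec:proofs}

Two lemmas prepare the proof of Proposition~\ref{prp:cover}.

\begin{lem}\label{lem:list}
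Let $\mathcal C$ be a random set of at most $M$ points such that $\P(\mathrm{dist}(h,\mathcal C)\le r)\ge1/2$ for every $h\in H$. Then $H$ can be covered by $2M$ balls of radius $2r$.
\end{lem}

\begin{proof}
Let $H'\subset H$ be finite with pairwise distances larger than $2r$. Each point of $\mathcal C$ is within $r$ of at most one point of $H'$. Taking expectations gives $|H'|/2\le M$. A maximal $H'$ provides the centers.
\end{proof}

\begin{lem}\label{lem:sub}
Let $V$ be a subspace invariant under $P_1,\dots,P_K$, and let $U\ge1$. Consider the $h\in V$ for which $(h,I)$ is $(w,d,\eta)$-admissible for some $I$ with $\dim P_IV\le Ud$. They can be covered by $\exp(C\eta^{-2}d\,\ell(K)\ell(U))$ balls of radius $6\eta$.
\end{lem}

\begin{proof}
Fix such a pair and write $a_i=\ip h{\psi_i}$. The orthogonal projection $P_V$ commutes with every $P_k$. Hence $u_i=\|P_VP_I\psi_i\|^2$ satisfies $u_i\le v_I(i)$ and $\sum_iu_i=\dim P_IV\le Ud$.

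Let $b_k=\|P_kh\|$ and $c_k=\lceil Kb_k\rceil/K$, so that $\sum_kb_kc_k\le2$. Let $\zeta$ be a standard Gaussian vector of $V$. Independently, choose the band $k$ with probability $b_kc_k/2$ and set
\[
X=\frac{\sqrt{2\pi}}{c_k}\,\mathrm{sign}\ip\zeta{P_kh}\;P_k\zeta .
\]
With the remaining probability set $X=0$. For $b_k>0$ we have $\E[\mathrm{sign}\ip\zeta{P_kh}P_k\zeta]=\sqrt{2/\pi}\,P_kh/b_k$. Therefore
\[
\E X=h,\qquad \E\ip X{\psi_i}^2=\pi\sum_{k:\,b_k>0}\frac{b_k}{c_k}\|P_VP_k\psi_i\|^2\le4u_i .
\]
Given $\zeta$, the vector $X$ belongs to a set of at most $3K^2$ points that does not depend on $(h,I)$.

Put $m=\lceil256d/\eta^2\rceil$ and $r=2+\lceil\log_2U\rceil$. Form $2r-1$ independent averages, each of $m$ independent copies of $X$. Let $a_i+e_i$ be the median of their inner products with $\psi_i$. If $e_i^2>t$, then at least $r$ of these inner products have squared error larger than $t$. With $\omega_i=16u_i/m$, Chebyshev's inequality gives
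\[
\P(e_i^2>t)\le\binom{2r-1}r\Big(\frac{4u_i}{mt}\Big)^r\le(\omega_i/t)^r .
\]
Set $\theta_i=\sqrt{64w_i/m}$. If $u_i\le2w_i$, then $\omega_i\le\theta_i^2/2$, and integration of the tail gives $\E(e_i^2-\theta_i^2)_+\le2^{1-r}\omega_i$. If $u_i>2w_i$, then $u_i\le2(v_I(i)-w_i)_+$, and integration gives $\E e_i^2\le2\omega_i$. Summing over both cases,
\begin{equation}\label{eq:med}
\E\sum_i(|e_i|-\theta_i)_+^2\le\frac{16}m\big(2^{1-r}Ud+4d\big)\le\frac{80d}m\le\frac{\eta^2}2 .
\end{equation}

If $|e|\le\theta$, then $S(a+e,\theta)$ lies between $0$ and $a$, and within $2\theta$ of $a$. Since $S(\cdot,\theta)$ is $1$-Lipschitz, for all $e$ we obtain
\[
|S(a+e,\theta)-a|\le\min(|a|,2\theta)+(|e|-\theta)_+ .
\]
Admissibility gives $\sum_i\min(a_i^2,4\theta_i^2)\le\eta^2+256d/m\le2\eta^2$. By \eqref{eq:med} and Markov's inequality, the vector $\sum_iS(a_i+e_i,\theta_i)\psi_i$ is thus within $3\eta$ of $h$ with probability at least $1/2$. This vector is a fixed function of the copies of $X$. Given the Gaussian vectors, it belongs to a list of at most $(3K^2)^{m(2r-1)}$ points that does not depend on $(h,I)$. Lemma~\ref{lem:list} concludes the proof.
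\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:cover}]
Put $\eta=1/160$, $m=\lceil8d/\eta^2\rceil$ and $M=msK$. Draw independent indices $i_1,\dots,i_M$ from the probability distribution
\[
p(i)=\frac1K\sum_{l=1}^K\frac{\|P_l\psi_i\|^2}{n_l}.
\]
For $A\subset\{1,\dots,M\}$ with $|A|\le4m$, let $V_A$ be the span of the $P_l\psi_{i_t}$ with $l\le K$ and $t\in A$. It is invariant under each $P_l$. If $k_I\le k$, then $\dim P_IV_A\le4mk\le Ud$, where $U=36k/\eta^2$. Let $\mathcal C$ be the union over $A$ of the centers given by Lemma~\ref{lem:sub} for $V_A$, $U$ and $(w,d,3\eta)$. The number of sets $A$ is at most
\[
(sK)^{4m}\big(1+1/(sK)\big)^M\le(sK)^{4m}e^m .
\]
Hence $|\mathcal C|\le\exp(Cd\Lambda(s,k))$.

Now fix $(h,I)$ and $T$ as in the statement, and put $a_i=\ip h{\psi_i}$. We have $\sum_{i\in T}v_I(i)\le2d$. Since $h=h_I$ and the bands in $I$ have rank at most $s$, we also have $a_i^2\le v_I(i)\le sKp(i)$. We may therefore include each $t$ in a random set $A$, independently, with probability $1_T(i_t)a_{i_t}^2/(sKp(i_t))$. Then $\E|A|\le m$. The vector
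\[
Y=\frac1m\sum_{t\in A}\frac{P_I\psi_{i_t}}{a_{i_t}}
\]
is a sum of $M$ independent terms, and
\[
\E Y=\sum_{i\in T}a_iP_I\psi_i,\qquad \E\|Y-\E Y\|^2\le\frac1m\sum_{i\in T}v_I(i)\le\frac{\eta^2}4 .
\]
Moreover $\|h-\E Y\|\le\eta$. By Markov's inequality, with probability at least $1/2$ we have both $|A|\le4m$ and $\|h-Y\|\le2\eta$.

On this event $Y\in V_A$, so the projection $h'$ of $h$ on $V_A$ is within $2\eta$ of $h$. As $h'=P_Ih'$, the pair $(h',I)$ is $(w,d,3\eta)$-admissible. Thus $\mathrm{dist}(h,\mathcal C)\le2\eta+18\eta$. Lemma~\ref{lem:list} gives a covering of radius $40\eta=1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Write $D=D_\mu$ and $w=w^z$. For $h\in F_\mu$, let $T=\{i:\ip h{\psi_i}^2>\Lambda(s,k)w_i\}$. By \eqref{eq:model}, $\sum_{i\in T}w_i\le d$ and $\sum_{i\notin T}\ip h{\psi_i}^2\le D$.

Let $h,h'\in F_\mu$ lie in a ball of radius $R\ge160\sqrt D$, with associated sets $I,T$ and $I',T'$. Using $T\cup T'$ and $v_{I\cup I'}\le v_I+v_{I'}$, we see that $((h-h')/(2R),I\cup I')$ is $(2w,4d,1/160)$-admissible. Fix $h'$ and apply Proposition~\ref{prp:cover} with $2s$ and $2k$. It follows that the part of $F_\mu$ in this ball is covered by $e^{CD}$ balls of radius $R/2$.

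A ball of radius $160\sqrt D$ contains at most one point of $N_\mu$. By iteration, at most $e^{ClD}$ points of $N_\mu$ satisfy $\|h-y\|\le2^l\sqrt D$, for each integer $l\ge0$. If $l$ is the least such integer for $h$, then $2+\|h-y\|/\sqrt D\ge2^{(l+1)/2}$. The sum is therefore at most $\sum_{l\ge0}e^{ClD}2^{-C_1D(l+1)/2}$. Since $D\ge1$, this is at most $1$ for a large absolute $C_1$.
\end{proof}

The next lemma analyzes the last step of the algorithm. It adapts the offset argument for star and midpoint estimators \cite{Aud,LRS,KRV}.

\begin{lem}\label{lem:mid}
Let $y=f+\zeta$ with $\zeta\sim\mathcal N(0,\Id)$. Suppose a countable family of deterministic candidates, with nonnegative penalties, satisfies
\begin{equation}\label{eq:kraft}
\sum_h\exp\big(-\pen(h)-\gamma\|h-u\|^2\big)\le1\quad\text{for all }u\in\R^n .
\end{equation}
Define $Q,h_1,h_2,\widehat f$ as in Algorithm~\ref{algo}, with $y$ in place of $y_2$. Then $\E\|\widehat f-f\|^2\le\|h_0-f\|^2+48\,\pen(h_0)$ for every candidate $h_0$.
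\end{lem}

\begin{proof}
By \eqref{eq:kraft} at $u=y$, the sublevel sets of $Q$ are finite. Also $Q(h)-\|h-h_1\|^2/4\ge Q(h)/2-\|y-h_1\|^2/2$, so both minimizers exist. Average the inequalities
\[
Q(h_1)\le Q(h_0),\qquad Q(h_2)-\tfrac14\|h_2-h_1\|^2\le Q(h_0)-\tfrac14\|h_0-h_1\|^2 .
\]
The parallelogram identity gives
\[
\|y-\widehat f\|^2+24\big(\pen(h_1)+\pen(h_2)\big)+\tfrac18\big(\|h_2-h_1\|^2+\|h_0-h_1\|^2\big)\le Q(h_0).
\]
The last bracket is at least $(\|h_1-h_0\|^2+\|h_2-h_0\|^2)/3$. Expanding $y=f+\zeta$, we get $\|\widehat f-f\|^2\le\|h_0-f\|^2+48\,\pen(h_0)+W$, where
\[
W=\sup_h\Big\{2\ip\zeta{h-h_0}-\tfrac1{12}\|h-h_0\|^2-48\,\pen(h)\Big\}.
\]
Bounding the supremum of the exponentials by their sum shows that $\E e^{W/48}$ is at most the left side of \eqref{eq:kraft} at $u=h_0$. Jensen's inequality gives $\E W\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
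In the units of the algorithm, $\sigma^2\le1\le2\sigma^2/\beta$. The vectors $y_1,y_2$ are independent and Gaussian, with mean $f$ and covariances $\beta\Id$ and $\Id$. Given $y_1$, each of the four families of candidates contributes at most $1/4$ to \eqref{eq:kraft}. For the first family, this follows from Lemma~\ref{lem:net} at $u$ and the definition of $C_2$. For the second, use Lemma~\ref{lem:net} at $y_1$. For the other two, sum $e^{-\pen}$ directly. Lemma~\ref{lem:mid} yields, for each candidate $h_0$ with a fixed label,
\begin{equation}\label{eq:agg}
\E\|\widehat f-f\|^2\le\E\|h_0-f\|^2+48\,\E\,\pen(h_0).
\end{equation}

\emph{Choice of a model.} Fix $I$ and $\kappa$. Take $s=\max(n_I,1)$ and $k=\max(k_I,1)$. Let $z_j\ge0$ be the least integer with $2^{z_j}\ge\kappa(J+1)\nu_j(I)$. Then, coordinatewise,
\[
\kappa\bar v_I\le w^z\le w^0+2\kappa\bar v_I\le w^0+2\kappa^2v_I+2\kappa(\bar v_I-\kappa v_I)_+ .
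\]
Since $\sum_iw_i^0=1$ and $\sigma\le1$, we have $f_I\in F_\mu$ for $\mu=(z,s,k,d)$ with
\[
d=\Big\lceil1+2\kappa\rho_\kappa(I)+\frac{2\kappa^2\OB_I^{\Lambda_I}(f)}{\sigma^2\Lambda_I}\Big\rceil .
\]
Also $z_j\le\log_2(1+2\kappa(J+1)\nu_j(I))$ and $\sum_j\nu_j(I)=n_I$. By concavity,
\[
\sum_j\log\big((z_j+1)(z_j+2)\big)\le2(J+1)\log\big(2+\log_2(1+2\kappa n_I)\big)\le C\kappa(J+1)\ell(\ell(n_I)).
\]
The other terms of $\Delta_\mu$ are at most $CD_\mu$. With a nearly optimal $\kappa$, we conclude that $D_\mu+\Delta_\mu\le CD_I$. Choose $h\in N_\mu$ with $r=\|h-f_I\|\le320\sqrt{D_\mu}$, and put $b=\|f-f_I\|$.

\emph{Inequality \eqref{eq:A}.} Apply \eqref{eq:agg} to $h$, and use $\|h-f\|^2\le(1+\varepsilon)b^2+(1+1/\varepsilon)r^2$.

\emph{Inequality \eqref{eq:B}.} If $b^2>n$, apply \eqref{eq:agg} to $y_1$, whose risk is at most $n$. Assume now that $b^2\le n$, and put $B=\|\Pi_h(f-h)\|$ and $\lambda=\lambda_\mu$. The vector $h_I-h$ lies in the range of $\Pi_h$ and has norm at most $r$. Hence
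\[
\|f-h\|^2\le\|f-h_I\|^2+2\ip{f-h}{h_I-h}\le b^2+r^2+2Br .
\]
Since $h\in F_\mu$, the rank of $\Pi_h$ is at most $k$. It follows that
\begin{align*}
\E\|h^\sharp-f\|^2&\le\|f-h\|^2-(2\lambda-\lambda^2)B^2+\lambda^2k\\
&\le b^2+r^2+r^2/\lambda+\lambda^2k\le b^2+C\big(D_\mu+k^{1/3}D_\mu^{2/3}\big).
\end{align*}
By Jensen's inequality, $\E\log(2+\|h-y_1\|/\sqrt{D_\mu})\le\log(322+2\sqrt n)$. Thus $\E\,\pen(h^\sharp)\le C\ell(n)D_I$, and \eqref{eq:agg} gives \eqref{eq:B}.

\emph{Inequality \eqref{eq:C}.} We use the classical bound on soft thresholding \cite{DJ,Joh}: for $N\sim\mathcal N(0,1)$, $a\in\R$ and $t\ge0$,
\[
\E\big(S(a+N,t)-a\big)^2\le e^{-t^2/2}+\min(a^2,1+t^2).
\]
Apply it to each rescaled LocLet coefficient with $t^2=L_I-1$. The thresholding candidate lies in the range of $P_I$, and $\sum_iv_I(i)=n_I$. Since $\beta=(1+\beta)\sigma^2$, its risk is at most $b^2+\beta+(1+\beta)\OB_I^{L_I}(f)$. We conclude by \eqref{eq:agg}.
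\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:never}]
The bands are selected independently. Each is selected with probability at least $\alpha$, because a noncentral $\chi^2$ variable stochastically dominates the central one. For $\psi_i\ne0$, put $X_i=n_{\widehat I}v_{\widehat I}(i)/(n\|\psi_i\|^2)\in[0,1]$. Expanding both factors over the bands gives $\E X_i\ge\alpha^2$. As $\ell(t)/t$ decreases on $[1,\infty)$, we have $L_{\widehat I}\ge\ell(n)n_{\widehat I}/n$. Therefore
\begin{align*}
X_i\min\big(\ip f{\psi_i}^2,\ell(n)\sigma^2\|\psi_i\|^2\big)&\le\min\big(\ip f{\psi_i}^2,L_{\widehat I}\sigma^2v_{\widehat I}(i)\big)\\
&\le2\ip{f-f_{\widehat I}}{\psi_i}^2+2L_{\widehat I}\min\big(\ip{f_{\widehat I}}{\psi_i}^2,\sigma^2v_{\widehat I}(i)\big).
\end{align*}
Sum over $i$, take expectations, and use $\E L_{\widehat I}\ge\alpha\ell(n)$. This gives
\begin{equation}\label{eq:comp}
\sigma^2\ell(n)+\OB_{I_\L}^{\ell(n)}(f)\le2\alpha^{-2}R_\alpha(f).
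\end{equation}
By \eqref{eq:C} with $I=I_\L$, the risk is at most $C$ times the left side.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:comb}]
The functions $G_j(t)=g_j(2-2\cos2\pi t)$ have bounded variation on $\R/\mathbb Z$. The unitary Fourier transform of $f$ equals $\sigma$ at the $q$ frequencies $l/q$ and vanishes elsewhere. These frequencies define a support $I$ with $f=f_I$, $n_I=q$ and $v_I(j,x)\le\|P_I\delta_x\|^2=1/q$. We have
\[
\ip f{\psi_{j,x}}=\frac\sigma q\sum_{l=0}^{q-1}G_j(l/q)e^{2\pi\mathrm ilx/q}.
\]
Summation by parts bounds its modulus by $C\sigma/(1+\mathrm{dist}(x,q\mathbb Z))$. Hence
\[
\OB_I^{\Lambda_I}(f)\le C\sigma^2q\sum_{t\ge1}\min(t^{-2},\Lambda_I/q)\le C\sigma^2\sqrt{q\Lambda_I}.
\]
Since $\rho_1(I)=0$ and $\Lambda_I\le C\log^2n$, the upper bound follows from \eqref{eq:A}.

Some scale satisfies $\|\psi_{j,x}\|^2=n^{-1}\sum_{l<n}G_j(l/n)^2\ge1/(J+1)$. The Riemann sums of $G_j^2$ with $q$ and $n$ points differ by $O(1/q)$, and $G_j\ge G_j^2$. So, for large $q$, $\ip f{\psi_{j,x}}\ge\sigma/(2J+2)$ at the $q$ multiples of $q$. Thus $\OB_{I_\L}(f)\ge c\sigma^2q$. By \eqref{eq:comp}, the claim on $R_\alpha(f)$ holds for $\alpha\ge e^{-5}/4$.

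Let $\alpha<e^{-5}/4$, and consider a band of rank $n_k$ in any partition. The number $a=\|P_kf\|^2/\sigma^2$ counts the frequencies $l/q$ in this band. The frequencies of the band form at most two arcs, so $a\le n_k/q+2$ and $a^2\le10n_k$. The test is invariant under rotations of the range of $P_k$. Its power is therefore unchanged if the direction of $P_kf$ is drawn uniformly. Under the null hypothesis, the likelihood ratio of this mixture has second moment
\[
\E e^{a\ip u{u'}}\le e^{a^2/(2n_k)}\le e^5,
\]
where $u,u'$ are independent uniform unit vectors in $\R^{n_k}$. By the Cauchy--Schwarz inequality, the band is selected with probability at most $\sqrt{e^5\alpha}\le1/2$. Hence $R_\alpha(f)\ge\E\|f-f_{\widehat I}\|^2\ge\sigma^2q/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with two general observations.

\emph{Realizing prescribed bands.} Let $P_1,\dots,P_{K'}$, with $K'\ge2$, be nonzero orthogonal projections with sum $\Id$. Assume that the range of $P_1$ contains the constants, and let $P_0$ be the projection on the constants. Put
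\[
\L_\tau=(\Id-P_0)\sum_{l=1}^{K'}\big(\lambda_*-\tau(K'-l)\big)P_l .
\]
This symmetric matrix annihilates the constants. As $\tau\downarrow0$, its off-diagonal entries tend to $-\lambda_*/n$. For small $\tau$, it is thus the Laplacian of a connected weighted graph with largest eigenvalue $\lambda_*$, and $P_1,\dots,P_{K'}$ are the projections of a partition into intervals. If $I$ avoids the first band, then $P_I\psi_{j,x}\to g_j(\lambda_*)P_I\delta_x$. Since $\sum_jg_j(\lambda_*)^2=1$,
\begin{equation}\label{eq:lim}
\OB_I(f)\longrightarrow\sum_x\min\big(f_I(x)^2,\sigma^2\|P_I\delta_x\|^2\big).
\end{equation}
Each construction below uses finitely many pairs $(f,I)$. We fix $\tau$ so small that the error in \eqref{eq:lim} is at most $\sigma^2$ for all of them.

\emph{A testing bound.} Suppose we have $M\ge4$ unit vectors $e$ at mutual distances at least $1/2$. Suppose each has a support $I$ avoiding the first band, with
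\begin{equation}\label{eq:one}
e=e_I,\qquad\sum_{x:\,e(x)\ne0}\|P_I\delta_x\|^2=1 .
\end{equation}
Put $A^2=\sigma^2(\log M)/2$. The signals $f=Ae$ satisfy $\OB_I(f)\le2\sigma^2$. Their observation laws have Kullback divergence $(\log M)/4$ from pure noise. By Fano's inequality \cite[Chapter 2]{Tsy}, any test among them has average error probability at least $3/4-\log2/\log M\ge1/4$. Every estimator therefore has risk at least $(A/4)^2/4=\sigma^2(\log M)/128$ at one of them.

\emph{Part 1.} Put $p=\lfloor\log_2K\rfloor$, $a=\min(\lfloor\log_2k\rfloor,\lfloor p/2\rfloor)$ and $q=\lfloor\log_2s\rfloor-a$. Take the vertex set $\mathbb F_2^p\times\mathbb F_2^q$, so that $n=2^{p+q}\le Ks$. For each $\omega\in\mathbb F_2^p$, the characters with first index $\omega$ span one band, with $\omega=0$ coming first. All projections commute with translations, so the graph is vertex-transitive.

Let $I$ correspond to a coset, not containing $0$, of an $a$-dimensional subspace $H\subset\mathbb F_2^p$. Then $k_I=2^a\le k$ and $n_I=2^{a+q}\le s$. The vector $P_I\delta_x$ has entries $\pm n_I/n$ on the $n/n_I$ points of $x+(H^\perp\times\{0\})$, and vanishes elsewhere. Thus $e=\pm\sqrt{n/n_I}\,P_I\delta_x$ is a unit vector satisfying \eqref{eq:one}.

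Take one $x$ in each of the $n_I$ cosets of $H^\perp\times\{0\}$. Two of the resulting vectors with the same $I$ are orthogonal or opposite. For $I\ne I'$, their inner product has modulus at most $n_{I\cap I'}/n_I\le1/2$. All distances are therefore at least $1$. There are at least $2^{a(p-a)}$ subspaces $H$, each with at least $2^{p-a-1}$ cosets avoiding $0$. Hence $\log_2M\ge a+q+(a+1)(p-a)$. This is at least $2$ and at least $c(\ell(s)+\ell(K)\ell(k))$, so the testing bound applies.

\emph{Part 2.} Use the same construction on $\mathbb F_2^p$, with $K=2^p$ and orthonormal characters $\chi_\omega$. Let $\Omega$ be an affine hyperplane avoiding $0$. Put $m=|\Omega|=K/2$ and $\theta=\max(4\varepsilon,m^{-1/3})\le1/2$. For independent Bernoulli variables $b_\omega$ of mean $\theta$, take
\[
f=\frac\sigma2\sum_{\omega\in\Omega}(\theta-b_\omega)\chi_\omega,
\]
and let $I$ consist of the bands $\omega\in\Omega$ with $b_\omega=0$. Under this prior, $\E\|f-f_I\|^2=\sigma^2m\theta(1-\theta)^2/4$. The function $\sum_{\omega\in\Omega}\chi_\omega$ vanishes outside two vertices, and $\|P_I\delta_x\|^2\le1/2$. Outside these two vertices, $f_I$ coincides with $-(\sigma\theta/2)\sum_\omega b_\omega\chi_\omega$. By \eqref{eq:lim}, $\E\,\OB_I(f)\le\sigma^2(2+m\theta^3/4)$.

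To bound the Bayes risk, let $\phi_0,\phi_1$ be the densities of one observed Fourier coefficient given $b_\omega=0,1$. The posterior mean of $b_\omega$ has variance
\[
\theta^2(1-\theta)^2\int\frac{(\phi_1-\phi_0)^2}{(1-\theta)\phi_0+\theta\phi_1}\le\theta^2(1-\theta)(e^{1/4}-1)\le\frac{\theta^2(1-\theta)}2 .
\]
The Bayes risk is thus at least $\sigma^2m\theta(1-\theta)(1-\theta/2)/4$. Averaging \eqref{eq:Gamma} over the prior gives
\[
\Gamma\Big(3+\frac{m\theta^3}4\Big)\ge\frac{m\theta(1-\theta)}4\Big(\frac\theta2-\varepsilon\Big)\ge\frac{m\theta^2}{32}.
\]
Since $m\theta^3\ge1$, we obtain $\Gamma\ge1/(104\,\theta)$.

\emph{Part 3.} Take the vertex set $\{1,\dots,p\}\times\{+,-\}$. The first band consists of the functions that do not depend on the sign. Let $O=\Id-(2/p)\mathbf 1\mathbf 1^T$, an orthogonal matrix of order $p$. Each of the other $p$ bands is spanned by one vector $\chi_l(x,\pm)=\pm O_{xl}/\sqrt2$.

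For $\Omega\subset\{1,\dots,p\}$ with $|\Omega|=p/2$, let $I$ be the corresponding support and $e_\Omega=\sqrt{2/p}\sum_{l\in\Omega}\chi_l$. Since $O1_\Omega=-1_{\Omega^c}$, this unit vector is supported on the $p$ vertices $(x,\pm)$ with $x\notin\Omega$. At each of them,
\[
\|P_I\delta_{(x,\pm)}\|^2=\frac p2\cdot\frac{2}{p^2}=\frac1p,
\]
so \eqref{eq:one} holds. Let $\Omega$ pick one element from each of $p/2$ fixed pairs. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} gives at least $2^{p/16}$ binary words of length $p/2$ at mutual Hamming distances at least $p/16$. The corresponding vectors satisfy $\|e_\Omega-e_{\Omega'}\|^2=2|\Omega\triangle\Omega'|/p\ge1/4$. The testing bound concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The three upper bounds follow from \eqref{eq:C}, \eqref{eq:A} and \eqref{eq:B} respectively, using \eqref{eq:trans} and $\Lambda_I\le\ell(n)+\ell(K)^2$. For the lower bounds, apply Part 1 of Theorem~\ref{thm:lower} with $s=\lfloor\sqrt n\rfloor$ and with $\min(K,s)$ in place of both $K$ and $k$. This gives $c(\log n+\log^2K)$ for every $\varepsilon$. Part 3, with the largest even $p\le\min(K-1,n/2)$, gives $cK$ over all graphs when $p\ge32$; otherwise $K$ is bounded and the preceding bound suffices. Part 2, with $K$ rounded down to a power of two, gives $cK^{1/3}$ for $\varepsilon=0$.
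\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{Advances in Neural Information Processing Systems 20}, 2008.
\bibitem{Bir} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.
\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268, 2001.
\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Walsh matrices. arXiv:1903.12135.
\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 312:3--15, 2004.
\bibitem{LNO} B. de Loynes, F. Navarro, and B. Olivier. Localized Fourier analysis for graph signal processing. arXiv:1906.04529.
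\bibitem{LNO2} B. de Loynes, F. Navarro, and B. Olivier. Data-driven thresholding in denoising with spectral graph wavelet transform. \emph{J. Comput. Appl. Math.}, 389:113319, 2021.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.
\bibitem{DJ2} D. L. Donoho and I. M. Johnstone. Ideal denoising in an orthonormal basis chosen from a library of bases. \emph{C. R. Acad. Sci. Paris S\'er. I}, 319:1317--1322, 1994.
\bibitem{DS} D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49:906--931, 1989.
\bibitem{GBL} F. G\"obel, G. Blanchard, and U. von Luxburg. Construction of tight frames on graphs and application to denoising. In \emph{Handbook of Big Data Analytics}, pages 503--522. Springer, 2018.
\bibitem{HVG} D. K. Hammond, P. Vandergheynst, and R. Gribonval. Wavelets on graphs via spectral graph theory. \emph{Appl. Comput. Harmon. Anal.}, 30:129--150, 2011.
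\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory}, 56:438--449, 2010.
\bibitem{IHKV} A. Iosevich, V. Hovhannisyan, Z. Keyshams, and A. Vagharshakyan. Metric entropy of Fourier ratio classes on $\mathbb Z_N$. arXiv:2606.24229.
\bibitem{Joh} I. M. Johnstone. \emph{Gaussian Estimation: Sequence and Wavelet Models}, Chapter 8. Book manuscript, 2019.
\bibitem{KRV} V. Kanade, P. Rebeschini, and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
\bibitem{LRS} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015.
\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738. Springer, 2000.
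\bibitem{OH} S. Oymak and B. Hassibi. Recovering jointly sparse signals via joint basis pursuit. arXiv:1202.3531.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{PV} Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inform. Theory}, 59:482--494, 2013.
\bibitem{RST} A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23:789--824, 2017.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025--1045, 2008.
\bibitem{Shu} D. I. Shuman. Localized spectral graph filter frames: a unifying framework, survey of design considerations, and numerical comparison. arXiv:2006.11220.
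\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
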